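Claude

*Autonomous unpublished manuscript*

UDC 519.21

# A short proof of ideal de-noising bounds for φ-sub-Gaussian noise of power type

Donoho and Johnstone proved an oracle inequality for thresholding in a basis selected from a library, and Troshki stated two versions of it for independent φ-sub-Gaussian errors. We give a short, self-contained proof of the light-tailed version, $\varphi(t)=|t|^p/p$ with $1<p\le2$. The threshold and the risk factor are unchanged, and the failure probability is smaller. For the zero signal, failure must be defined by a strict inequality. The heavy-tailed version, $p>2$, is false as printed because one exponent has the wrong sign. The same argument proves it with the sign corrected, and an example shows that the corrected exponent cannot be lowered.

*Keywords:* best basis, oracle inequality, φ-sub-Gaussian noise, Weibull distribution.

## Introduction

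This paper concerns the recovery of a signal $s\in\mathbb R^n$ from data $y=s+z$. One selects an orthonormal basis from a library and keeps the large coefficients of $y$ in that basis. The resulting estimate $\hat s$ should satisfy, with high probability,

$$\|\hat s-s\|^2\le\frac{2\lambda\delta}{\lambda-2}\,R. \tag{1}$$

Here $R$ is the ideal risk of an oracle that knows $s$, $\lambda>2$ is a parameter, and $\delta$ determines the threshold.

Inequalities of this kind are due to Donoho and Johnstone [4] for Gaussian noise and to Ferrando and Pyke [6] for strictly sub-Gaussian noise. Troshki [10, Theorems 3 and 4] stated (1) for φ-sub-Gaussian noise. The argument there treats the noise coordinates as independent after a change of basis, which they need not be. For independent signs $z_1,z_2$, for instance, exactly one of $z_1+z_2$ and $z_1-z_2$ vanishes.

The closest short proofs we know are those of Dossal, Le Pennec and Mallat [5] and of Rigollet and Hütter [8]. The first follows Birgé and Massart [2] and uses a concentration lemma for Gaussian noise. The second treats the BIC estimator in sub-Gaussian noise, using nets and a union bound over supports of each size. Neither gives the constants of [10].

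Our proof applies Markov's inequality to one sum, whose mean is bounded by the binomial theorem. It needs no net, no concentration theorem and no estimate of binomial coefficients. We compare $\hat s$ directly with the vector that attains $R$, bypassing the signal of minimal complexity used in [6, 10]. This leaves a spare negative term, which lets rough estimates reach the required constants.

The individual tools are known. The comparison of penalized criteria and the weighting of models are standard [2, 8]. Gaussian averaging of a quadratic form is taken from Hsu, Kakade and Zhang [7], whose tail bound was applied to model selection by Szulc [9]. Truncation before taking exponential moments is also standard; see [1]. No result of these papers is assumed below.

## 1 Basic definitions and preliminary results on $Sub_\varphi(\Omega)$

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathrm E[X;G]$ means $\mathrm E(X\mathbf 1_G)$. We put $q=p/(p-1)$ and consider the two functions used in [10]:

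$$\varphi(t)=|t|^p/p,\qquad 1<p\le2, \tag{2}$$

$$\varphi(t)=\max(t^2,|t|^p)/p,\qquad p>2. \tag{3}$$

**Definition 1** ([3]). We write $\xi\in Sub_\varphi(\Omega)$ if $\mathrm E\xi=0$ and, for some $a\ge0$, $\mathrm Ee^{t\xi}\le e^{\varphi(at)}$ for all real $t$. The least such $a$ is denoted by $\tau_\varphi(\xi)$.

In case (2) it is classical that $\xi$ is sub-Gaussian. We need an explicit constant.

**Lemma 1.** *If $\varphi$ is given by (2) and $\tau_\varphi(\xi)\le1$, then $\mathrm Ee^{t\xi}\le e^{8t^2/5}$ for all real $t$.*

*Proof.* By convexity, $2^p\le2p$ for $1\le p\le2$. Hence $\varphi(t)\le2|t/2|^p\le t^2/2$ for $|t|\ge2$, which settles that range. Taylor's formula and $\mathrm E\xi=0$ give

$$\mathrm Ee^{t\xi}=1+t^2h(t),\qquad h(t)=\int_0^1(1-x)\,\mathrm E(\xi^2e^{xt\xi})\,dx.$$

The function $h$ is convex, so on $[-2,2]$ it is at most $\max h(\pm2)\le(e^2-1)/4<8/5$. □

The next lemma is needed only for heavy tails.

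**Lemma 2.** *If $\varphi$ is given by (3), $\tau_\varphi(\xi)\le1$ and $T\ge1$, then for all real $t$*

$$P\{|\xi|>T\}\le2e^{-T^q/q},\qquad \mathrm E[e^{t\xi};|\xi|\le T]\le\exp\{T^{2-q}t^2\}.$$

*Proof.* Put $t_0=T^{q-1}\ge1$. Markov's inequality bounds the probability by $2e^{\varphi(t_0)-t_0T}=2e^{-T^q/q}$. If $|t|\le t_0$, then $\varphi(t)\le t_0^{p-2}t^2=T^{2-q}t^2$. If $|t|>t_0$ and $|\xi|\le T$, then $t\xi\le|t|T\le T^{2-q}t^2$. □

## 2 Main results

Let $y=s+z$, where $s\in\mathbb R^n$ is deterministic and $z_1,\dots,z_n\in Sub_\varphi(\Omega)$ are independent, with $\tau_\varphi(z_i)\le\tau$ and $\tau>0$. Let $\mathcal L$ be a finite library of orthonormal bases, $\mathcal M$ the set of their vectors, and $M=|\mathcal M|\ge n$. Write $v_i[\mathcal B]$ for the coordinates of $v$ in $\mathcal B$. Let $N(v)$ be the least number of nonzero coordinates of $v$ in a basis from $\mathcal L$.

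Fix $\lambda>2$ and $\delta>0$, and put $\Lambda=\tau^2\delta$. Choose $\hat{\mathcal B}\in\mathcal L$ to minimize $\sum_i\min(y_i^2[\mathcal B],\Lambda)$, breaking ties measurably. The estimate $\hat s$ is the orthogonal projection of $y$ onto the span of

$$\hat S=\{f\in\hat{\mathcal B}:\langle y,f\rangle^2>\Lambda\}.$$

Minimizing coordinate by coordinate in each basis shows that

$$\|y-\hat s\|^2+\Lambda|\hat S|\le\|y-v\|^2+\Lambda N(v)\qquad\text{for all }v\in\mathbb R^n. \tag{4}$$

In the same way, the ideal risk satisfies

$$R:=\min_{\mathcal B\in\mathcal L}\sum_i\min(s_i^2[\mathcal B],\tau^2)=\min_v\big(\|v-s\|^2+\tau^2N(v)\big).$$

Fix a nonrandom vector $u$ attaining the last minimum, and put $r=\max(R/\tau^2,1)$.

The bounds in [10] involve $j_0=\max(N(s^0),1)$, where $s^0$ minimizes $\|v-s\|^2+\Lambda N(v)$. If $\delta\ge1$, as in both theorems below, then $\Lambda N(s^0)\le\|u-s\|^2+\Lambda N(u)\le\delta R$, and so

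$$j_0\le r. \tag{5}$$

We estimate the probability of

$$F=\Big\{\|\hat s-s\|^2\ge\frac{2\lambda\delta}{\lambda-2}R\Big\}.$$

For $s=0$, and only then, we take the inequality in $F$ to be strict. The statements in [10] need this convention too, since $R=0$ would make $F$ certain.

**Lemma 3.** *Let $\tau=1$ and $\delta=4\lambda\sigma^2(1+2\log M)$ with $\sigma\ge1$. Suppose that an event $G$ and a number $0<\kappa<7/4$ satisfy*

$$\mathrm E[e^{\langle v,z\rangle};G]\le e^{\kappa\sigma^2\|v\|^2}\qquad\text{for all }v\in\mathbb R^n. \tag{6}$$

*Then $P(F\cap G)\le ae^a(eM)^{-r}$, where $a=(1-4\kappa/7)^{-1/2}$.*

*Proof.* For $S\subseteq\mathcal M$, let $\Pi_S$ be the orthogonal projection onto the span of $S\cup\{u\}$, and set

$$Z=\sum_{S\subseteq\mathcal M}M^{-|S|}\exp\Big\{\frac{\|\Pi_Sz\|^2}{7\sigma^2}\Big\}.$$

By Markov's inequality, it suffices to show that $Z\ge(eM)^r$ on $F$ and that $\mathrm E[Z;G]\le ae^a$.

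Write $k=|\hat S|$, $x=\|\hat s-s\|$, $b=\|u-s\|$ and $w=\|\Pi_{\hat S}z\|$. Take $v=u$ in (4) and substitute $y=s+z$ and $N(u)=R-b^2$. This gives

$$x^2+\Lambda k\le\Lambda R-(\Lambda-1)b^2+2\langle z,\hat s-u\rangle.$$

Since $\hat s-u$ lies in the range of $\Pi_{\hat S}$,

$$2\langle z,\hat s-u\rangle\le2w(x+b)\le\frac2\lambda x^2+7b^2+\Big(\frac\lambda2+\frac17\Big)w^2.$$

As $\lambda>2$, we have $\Lambda-1>7$ and $\lambda/2+1/7<4\lambda/7$. Therefore

$$\Big(1-\frac2\lambda\Big)x^2+\Lambda k\le\Lambda R+\frac{4\lambda}7w^2.$$

On $F$ the first term is at least $2\Lambda R$. Also $k+R\ge r$ on $F$: otherwise $k=0$ and $R<1$, so $\hat s=0=u$ and $x^2=R$, which excludes $F$. Thus on $F$

$$\frac{w^2}{7\sigma^2}\ge(1+2\log M)(k+R)\ge r\log(eM)+k\log M,$$

and the term $S=\hat S$ of $Z$ is at least $(eM)^r$.

Now let $g$ be an independent standard Gaussian vector in $\mathbb R^n$, and put $c=\sqrt{2/7}/\sigma$. The exponential in $Z$ equals $\mathrm E_g\exp\langle c\Pi_Sg,z\rangle$. By Tonelli's theorem and (6), its expectation over $G$ is at most

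$$\mathrm E_g\exp\Big\{\frac{2\kappa}7\|\Pi_Sg\|^2\Big\}=a^{\operatorname{rank}\Pi_S}\le a^{|S|+1}.$$

Summing over $S$ gives $\mathrm E[Z;G]\le a(1+a/M)^M\le ae^a$. □

**Theorem 1.** *Let $\varphi$ be given by (2), $\lambda>2$ and $\delta=4\lambda(1+2\log M)$. Then*

$$P(F)\le e^5(eM)^{-r}\le\frac{\exp\{5-j_0\}}{M^{j_0}}.$$

*Proof.* Rescale so that $\tau=1$. Lemma 1 and the independence of $z_1,\dots,z_n$ give (6) with $G=\Omega$, $\sigma=1$ and $\kappa=8/5$. Then $a=\sqrt{35/3}<7/2$, so $ae^a<e^5$. Apply Lemma 3 and (5). □

**Remark 1.** Theorem 3 of [10] is the last bound with $5$ replaced by a constant $C$, defined for $q>2$ by

$$C=1+2^{1+2/q}C_q\exp\{C_{1/2,q}\},\qquad C_q=\int_0^\infty e^{-t^{q/2}/q}dt,\qquad C_{1/2,q}=4^{2/(q-2)}\frac{q-2}q.$$

Integration over $[0,1]$ gives $C_q\ge e^{-1/q}\ge2^{-2/q}$. With $\theta=2/(q-2)$ we have $C_{1/2,q}=4^\theta/(1+\theta)\ge1$. Hence $C\ge1+2e>5$, and Theorem 1 implies that theorem with its stated constants.

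**Theorem 2.** *Let $\varphi$ be given by (3), $\lambda>2$, $\beta>0$ and $J\ge1$. Put*

$$H=1+(2+\beta)\log M,\qquad \delta=4\lambda(qH)^{2/q}J^{2/q-1}. \tag{7}$$

*Then $P(F)\le8(eM)^{-r}+2(eM)^{-J}$. In particular, $P(F)\le e^2M^{-j_0}$ whenever $J\ge j_0$.*

*Proof.* Rescale so that $\tau=1$. Put $T=(qJH)^{1/q}\ge1$ and $G=\{\max_i|z_i|\le T\}$. Lemma 2 gives

$$P(G^c)\le2Me^{-JH}\le2(eM)^{-J}.$$

Since $\delta=4\lambda qHT^{2-q}$, we can write $\delta=4\lambda\sigma^2(1+2\log M)$ with $\sigma^2\ge T^{2-q}\ge1$. Lemma 2 and independence then give (6) with $\kappa=1$. Here $a=\sqrt{7/3}$ and $ae^a<8$, so Lemma 3 yields the first assertion. The second follows from (5) and $10/e<e^2$. □

**Remark 2.** Theorem 4 of [10] asserts $P(F)\le e^2M^{-j_0}$ with $j_0^{1-2/q}$ in place of $J^{2/q-1}$ in (7). The choice $J=j_0$ in Theorem 2 is that statement with the sign of the exponent reversed, and the two coincide when $j_0=1$. The evaluation of the minimum of $V$ in the proof in [10] also requires the reversed sign. The following examples show that the correction is necessary.

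**Example 1.** Let $p>2$, so that $q<2$, and use the printed value $\delta=4\lambda(qH)^{2/q}j_0^{1-2/q}$. Let $\mathcal L$ consist of the standard basis, so that $M=n$. Let the $z_i$ be independent symmetric signs, and $\tau=\tau_\varphi(z_1)$. They belong to $Sub_\varphi(\Omega)$ because $\log\cosh t\le t^2/2\le\varphi(t\sqrt{p/2})$.

Take $s=(A,\dots,A)$, where $A>1+\sqrt\Lambda$ for each of the $n$ possible values of $j_0$. Then $s^0=s$, $j_0=n$ and $\hat s=y$. Thus $\|\hat s-s\|^2=n$, while $R\le n\tau^2$ and $\delta\to0$ as $n\to\infty$. Hence $P(F)=1$ for large $n$, contrary to the printed bound $e^2n^{-n}$.

**Example 2.** Keep $p>2$ and the same library. Let the $z_i$ be independent copies of a symmetric Weibull variable $\xi$ with $P\{|\xi|>x\}=e^{-x^q/q}$. For $|t|\le1$, symmetry gives $\mathrm Ee^{t\xi}\le1+t^2\mathrm E\cosh\xi$. For $|t|>1$, Young's inequality $|t\xi|\le|\xi|^q/(2q)+2^{p-1}|t|^p/p$ gives $\mathrm Ee^{t\xi}\le2\exp\{2^{p-1}|t|^p/p\}$. So $\log\mathrm Ee^{t\xi}\le c\varphi(t)\le\varphi(ct)$ for some $c\ge1$, and $\xi\in Sub_\varphi(\Omega)$.

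Put $\tau=\tau_\varphi(\xi)$ and $\delta=4\lambda(qH)^{2/q}j_0^\gamma$ with any fixed $\gamma<2/q-1$. Choose $s$ as in Example 1, so that $j_0=n$, and set $x_n=\tau\sqrt{2\lambda\delta n/(\lambda-2)}$. If $z_1>x_n$, then the first coefficient is kept and $F$ occurs. Since $x_n^q=O(n^{q(1+\gamma)/2}\log n)=o(n)$,

$$P(F)\ge\tfrac12e^{-x_n^q/q}>e^2n^{-n}$$

for large $n$. Thus the exponent $2/q-1$ cannot be lowered.

## 3 Conclusions

For light tails, Lemmas 1 and 3 give Theorem 3 of [10], with the necessary convention at $s=0$. The constant $C$ is replaced by $5$, and $j_0$ by $r\ge j_0$. The case $p=2$ is included, and the errors need not be identically distributed. For heavy tails, one truncation reduces the corrected Theorem 4 of [10] to the same Lemma 3. In both cases independence is used only for the original coordinates of the noise.
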